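# Minimax Regret of Online Stochastic Aggregative Games over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers online stochastic aggregative games with time-varying coupled inequality constraints, played over time-varying directed networks in which information reaches every player within $D$ rounds. Du and Meng obtained high probability bounds of order $T^{1/2+a}$ on the regret and $T^{3/4+a}$ on the constraint violation, with $a>0$ and multiplicative network constants. A primal-dual algorithm with delayed corrections and time-delayed damping is proposed here. With probability $1-\delta$, its regret is $\mathcal O\big(\sqrt{T\ln(1/\delta)}+D\sqrt{\ln(eT/D)}\big)$, and its violation per player is $\mathcal O\big(\sqrt{T\ln(NT)}+D\ln(NT)\big)$ for $N$ players. The latency thus enters only additively, although every cost depends on an aggregate that is learned $D$ rounds late. Both terms of the regret bound, including the logarithmic factor, are shown to be optimal among algorithms without internal randomization. Any such algorithm that queries each cost just once, in the round it appears, has worst-case regret $\Omega(\sqrt{DT})$.

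## I. Introduction

In electricity markets, congested networks and many other systems, the cost of a participant depends on its own decision and on an aggregate of all decisions. Shared capacities couple the feasible sets as well. Distributed equilibrium seeking in such aggregative games is well understood when the game is fixed [2], [3].

When costs and constraints change and are revealed only after decisions are made, performance is measured by regret and constraint violation. Online games with fixed coupled constraints were treated in [4], time-varying constraints in [5], and aggregative games with delays in [6]. Du and Meng [1] combined stochastic gradients, aggregative costs, time-varying constraints and unbalanced networks. Their Theorem 1, with the tuning of their Corollary 1, gives with probability $1-\delta$

$$
\mathcal R_i(T)=\mathcal O\big(T^{\frac12+a}\ln\tfrac e\delta\big),\qquad 
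\mathcal R_g(T)=\mathcal O\Big(T^{\frac34+a}+T^{\frac{1+a}2}\sqrt{\ln\tfrac1\delta}\Big)
$$

for small fixed $a>0$. The hidden factors include push-sum constants whose worst-case estimates are exponential in the number of players.

Sharper rates are known in neighboring models. A single learner can achieve $\mathcal O(\sqrt T)$ regret with $\mathcal O(\sqrt T\ln T)$ violation [7], [8], and violation below $\sqrt T$ is possible in the plane [9]. For cooperating agents that all observe the global functions, $\mathcal O(\sqrt T)$ bounds are reported in [10] under a bounded-multiplier assumption, with the inverse spectral gap as a factor.

A multiplicative network factor might appear unavoidable. It is necessary in decentralized online optimization [11], and a feedback delay of $D$ rounds forces regret $\Omega(\sqrt{DT})$ against arbitrary losses [12]. Delay is known to be cheaper for stationary stochastic losses [13] and for self-play in a fixed game [14], [15]. In the model of [1], however, the costs change arbitrarily, and no player can evaluate its gradient at the current aggregate before that aggregate arrives. This paper shows that the factor can still be removed and determines what replaces it. The contributions are as follows.

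- **i)** A distributed algorithm is designed with regret $\mathcal O\big(\sqrt{T\ln(1/\delta)}+D\sqrt{\ln(eT/D)}\big)$. The constants depend neither on the number of players nor on any dimension. Monotonicity and Slater's condition are not assumed.
- **ii)** The same algorithm reduces the violation from $T^{3/4+a}$ to $\sqrt{T\ln T}$, again with an additive latency term. This bound holds almost surely, under a feasibility condition weaker than that of [1].
- **iii)** Matching lower bounds identify the minimax regret jointly in $T$, $D$ and $\delta$. They also show that no choice of stepsizes brings the algorithm of [1] below $\Omega(\sqrt{DT})$.

Section II formulates the problem. Section III gives the algorithm and its guarantees, Section IV gives the lower bounds, and Section V concludes. Proofs are in the Appendix.

*Notations:* $[N]:=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Vector inequalities and the positive part $[\cdot]_+$ are componentwise. $\Pi_X$ is the Euclidean projection onto $X$. The symbol $\sum_t$ means $\sum_{t=1}^T$.

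## II. PRELIMINARIES

### A. Graph Theory

In round $t$, after making their decisions, the $N$ players communicate once over a digraph $\mathcal G_t=([N],\mathcal E_t)$.

**Assumption 1.** For some integer $U\ge1$, the union of any $U$ consecutive graphs is strongly connected.

The *latency* $D$ is a known positive integer such that a record created in round $t$, and forwarded by everyone who holds it, reaches all players by the end of round $t+D-1$. Until then, the set of informed players grows in every window of $U$ rounds. Hence $D=(N-1)U$ is always valid for $N\ge2$. On a fixed graph the diameter suffices. Throughout, $D\le T$.

### B. Problem Formulation

The model is that of [1]. In round $t$, player $i$ faces

$$
\min_{x_i\in X_i}f_{i,t}(x_i,\sigma(x))\quad\text{s.t.}\quad g_t(x):=\sum_{j=1}^Ng_{j,t}(x_j)\le\mathbf 0 .
$$

Here $X_i\subseteq\mathbb R^{d_i}$, $g_{j,t}$ takes values in $\mathbb R^m$, and $\sigma(x):=\frac1N\sum_j\psi_j(x_j)\in\mathbb R^n$. The cost is $f_{i,t}(x_i,\sigma):=\mathbb E[F_{i,t}(x_i,\sigma,\xi_i)]$. Player $i$ gains access to its own functions of round $t$ only after playing $x_{i,t}$.

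**Assumption 2.** For all $i$ and $t$:

- i) $X_i$ is nonempty, convex and compact, and $\|x_i\|\le L$ on $X_i$.
- ii) $f_{i,t}$ is differentiable, and $x_i\mapsto f_{i,t}(x_i,\sigma(x))$ is convex.
- iii) The components of $g_{i,t}$ are convex and differentiable. On $X_i$, $\|g_{i,t}\|\le L$ and $\|\nabla g_{i,t}\|\le M$, where $\nabla g_{i,t}\in\mathbb R^{d_i\times m}$.
- iv) $\psi_i$ is differentiable and $L_\sigma$-Lipschitz.

Let $p_{i,t}(x_i,y):=\nabla_1f_{i,t}(x_i,y)+\frac1N\nabla\psi_i(x_i)\nabla_2f_{i,t}(x_i,y)$. Then $p_{i,t}(x_i,\sigma(x))$ is the gradient of player $i$'s cost in its own decision.

**Assumption 3.** $p_{i,t}(x_i,\cdot)$ is $L_f$-Lipschitz for every $x_i\in X_i$.

The fixed deviations available to player $i$ form the set

$$
\mathcal C_i:=\{u\in X_i: g_t(u,x_{-i,t})\le\mathbf 0\ \text{ for all }t\in[T]\}.
$$

As in [1], the regret and the constraint violation are

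$$
\mathcal R_i(T):=\sup_{u\in\mathcal C_i}\sum_t\big[f_{i,t}(x_{i,t},\sigma(x_t))-f_{i,t}(u,\sigma(u,x_{-i,t}))\big],\qquad
\mathcal R_g(T):=\Big\|\Big[\sum_tg_t(x_t)\Big]_+\Big\|,
$$

with $\sup\emptyset=-\infty$. In [1] every $\mathcal C_i$ is assumed nonempty. The violation bound below needs only the following condition.

**(F)** Either $\mathcal C_i\neq\emptyset$ for at least one $i$, or some $x^\circ\in\prod_iX_i$ satisfies $g_t(x^\circ)\le\mathbf 0$ for all $t\in[T]$.

The second alternative depends on the game alone and not on the trajectory.

### C. High Probability Bound

Define $q_{i,t}(x_i,y,\xi)$ like $p_{i,t}(x_i,y)$, with $F_{i,t}(\cdot,\cdot,\xi)$ in place of $f_{i,t}$. Player $i$ draws one sample $\xi_{i,t}$ of $\xi_i$ per round. Let $\mathscr F_t$ be generated by all samples drawn before round $t$.

**Assumption 4.** For $1\le s\le t$ and $\mathscr F_t$-measurable $x_i\in X_i$, $y\in\mathbb R^n$,

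$$
\mathbb E[q_{i,s}(x_i,y,\xi_{i,t})\mid\mathscr F_t]=p_{i,s}(x_i,y),\qquad \|q_{i,s}(x_i,y,\xi_{i,t})\|\le S .
$$

For $s=t$ this is Assumption 4-i), iii) of [1]. The case $s<t$ follows from it when the samples are independent draws of $\xi_i$.

Divide the decisions by $2L$, the costs by $2LS$, and the constraints by $\max\{L,2LM\}$. In these units, which are used for all upper bounds,

$$
\operatorname{diam}X_i\le1,\qquad \|q_{i,t}\|,\ \|p_{i,t}\|,\ \|g_{i,t}\|,\ \|\nabla g_{i,t}\|\le1. \tag{1}
$$

Let $\Lambda$ denote the product $L_fL_\sigma$ after rescaling. In the original units, $\Lambda=2LL_fL_\sigma/S$.

**Lemma 1** ([16, Theorem 3.5]). If $\omega_1,\dots,\omega_T$ are martingale differences in a Euclidean space and $\|\omega_t\|\le c$, then $\mathbb P(\|\sum_t\omega_t\|\ge r)\le2\exp(-r^2/(2c^2T))$ for all $r>0$.

## III. MAIN RESULTS

Write $\sigma_t:=\sigma(x_t)$, $h_t:=g_t(x_t)/N$, $A_{i,t}:=\nabla g_{i,t}(x_{i,t})$ and $\Delta_{i,t}:=x_{i,t}-x_{i,t-D}$. Set

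$$
\ell:=\ln\frac{eT}D,\qquad \ell_N:=\ln\frac{eNT}D,\qquad \rho:=\sqrt T+D\sqrt\ell,\qquad \gamma:=\min\Big\{\sqrt{\frac{\ell_N}T},\frac1{16D}\Big\}.
$$

Since $1\le\ell\le T/D$, one has $D\le\rho\le2T$.

---

**Algorithm 1: Online Distributed Primal-Dual Learning with Time-Delayed Damping**

**Initialization:** Take $x_{i,1}\in X_i$, $\lambda_{i,1}=\rho$, $\nu_1=\mathbf 0$ and $\beta_1=\rho/N$. For $t\le0$, set $x_{i,t}=x_{i,1}$ and let $\sigma_t,\nu_t,\beta_t,A_{i,t},p_{i,t},q_{i,t}$ be zero.

**Communication:** In round $t$, player $i$ creates the record $(\psi_i(x_{i,t}),g_{i,t}(x_{i,t}))$ and forwards all records it holds that are less than $D$ rounds old.

**Dual recursion:** Once $h_t$ is available, every player computes

$$
\tilde\nu_{t+1}=\nu_t+\gamma h_t-\frac{\nu_t-\nu_{t-D}}{4D},\qquad o_t=\big[\|[\tilde\nu_{t+1}]_+\|-1\big]_+, \tag{2a}
$$

$$
\nu_{t+1}=\frac{[\tilde\nu_{t+1}]_+}{1+o_t},\qquad \beta_{t+1}=\Big(1-\gamma^2+\frac{o_t}{22}\Big)\beta_t. \tag{2b}
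$$

The multiplier is $\mu_t:=\gamma\beta_t\nu_t$.

**Primal iteration:** In round $t$, player $i$ computes

$$
v_{i,t}=q_{i,t}(x_{i,t},\sigma_{t-D},\xi_{i,t})+q_{i,t-D}(x_{i,t-D},\sigma_{t-D},\xi_{i,t})-q_{i,t-D}(x_{i,t-D},\sigma_{t-2D},\xi_{i,t}), \tag{3a}
$$

$$
w_{i,t}=A_{i,t}\mu_{t-D}+A_{i,t-D}(\mu_{t-D}-\mu_{t-2D}),\qquad \kappa_{i,t}=\max\Big\{\lambda_{i,t},\max_{s\le t-D}\beta_s\Big\}, \tag{3b}
$$

$$
x_{i,t+1}=\Pi_{X_i}\Big[x_{i,t}-\frac{v_{i,t}+w_{i,t}}{\kappa_{i,t}}-\frac{\Delta_{i,t}}{4D}\Big], \tag{3c}
$$

$$
\lambda_{i,t+1}=\Big(1+\frac{\|\Delta_{i,t}\|^2}{64D}\Big)\lambda_{i,t}. \tag{3d}
$$

---

Every global quantity in (3) is at least $D$ rounds old, so player $i$ can compute it from the records it has received. Note that $\mu_t\ge\mathbf 0$, $\|\nu_t\|\le1$, $\|h_t\|\le1$ and $\|v_{i,t}\|\le3$.

**Remark 1.** A gradient is first evaluated with a stale aggregate and multiplier, and is corrected $D$ rounds later. The remaining error is a product of two displacements over $D$ rounds. The damping term in (3c) contributes a negative multiple of $\|\Delta_{i,t}\|^2$ to the regret, and this pays for the multiplicative growth in (3d). Since regret cannot fall below $-\mathcal O(T)$, the total squared displacement is only $\mathcal O(D\ell)$, however the costs vary.

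**Remark 2.** Several ingredients come from earlier work. Replacing missing gradients by guesses is the optimistic approach to delay [17], [18], and delay is charged to the movement of the iterates in [19]. The damping term has the form of Pyragas' time-delayed feedback [20]. Negative movement terms are used to analyze self-play in [21]. Paying for exponentially growing weights with negative regret follows Sinha and Vaze [7], and the factor $1-\gamma^2$ in (2b) plays the role of the dual regularizer in [8]. The new step is the displacement bound (11) below, which makes the delayed corrections cheap.

The first lemma serves both the primal and the dual recursion.

**Lemma 2.** Let $\tilde z_{t+1}=z_t-\zeta_t-(z_t-z_{t-D})/(4D)$, and suppose that $\|z_{t+1}-u\|^2\le\|\tilde z_{t+1}-u\|^2-\varepsilon_t$. Then $W_t:=\|z_t-u\|^2+\frac1{4D}\sum_{s=t-D}^{t-1}\|z_s-u\|^2$ satisfies

$$
W_{t+1}\le W_t-2\langle\zeta_t,z_t-u\rangle+2\|\zeta_t\|^2-\frac{\|z_t-z_{t-D}\|^2}{8D}-\varepsilon_t. \tag{4}
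$$

*Proof.* See Appendix A.

The dual variables are controlled through two quantities:

$$
\Theta:=\beta_1+\frac1{22}\sum_t\beta_to_t,\qquad \Xi:=\frac1D\sum_t\beta_t\|\nu_t-\nu_{t-D}\|^2 .
$$

**Lemma 3.** For any sequence with $\|h_t\|\le1$, recursion (2) satisfies

$$
\max_{t\le T+1}\beta_t\le\Theta,\qquad \gamma^2\sum_t\beta_t\le\Theta,\qquad \sum_t|\beta_t-\beta_{t-1}|\le2\Theta, \tag{5}
$$

$$
\sum_t\langle\mu_t,h_t\rangle\ge20\Theta-22\beta_1+\frac\Xi{16}, \tag{6}
$$

$$
\Big\|\Big[\sum_th_t\Big]_+\Big\|\le\frac1\gamma\Big(\frac54+23\ln\frac\Theta{\beta_1}\Big)+46\gamma T. \tag{7}
$$

*Proof.* See Appendix B.

**Lemma 4.** Under Assumptions 1–4, for every $i$ and $u\in X_i$,

$$
\sum_t\langle v_{i,t}+A_{i,t}\mu_t,\,x_{i,t}-u\rangle\le20\rho-\lambda_{i,T+1}+19\Theta+\frac\Xi{32}. \tag{8}
$$

*Proof.* See Appendix C.

The coefficients of $\Theta$ and $\Xi$ in (6) exceed those in (8). This gives the central estimate.

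**Lemma 5.** Under Assumptions 1–4, every $u\in\mathcal C_i$ satisfies

$$
\sum_t\langle v_{i,t},x_{i,t}-u\rangle\le42\rho-\lambda_{i,T+1}-\Theta. \tag{9}
$$

Moreover, whenever (F) holds,

$$
\Theta\le87T, \tag{10}
$$

$$
\sum_t\|\Delta_{j,t}\|^2\le520D\ell\quad\text{for all }j\in[N]. \tag{11}
$$

*Proof.* See Appendix D.

The main result can now be stated.

**Theorem 1.** Let Assumptions 1–4 hold, in the units (1), and let all players run Algorithm 1.

- i) For every $i\in[N]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\mathcal R_i(T)\le58\sqrt{T\ln\frac4\delta}+(107+8320\Lambda^2)\,D\sqrt{\ln\frac{eT}D}. \tag{12}
$$

- ii) Almost surely on the event that (F) holds,

$$
\frac{\mathcal R_g(T)}N\le163\sqrt{T\ln\frac{eNT}D}+1872\,D\ln\frac{eNT}D. \tag{13}
$$

*Proof.* See Appendix E.

Under the feasibility assumption of [1], the number of players can also be removed from (13).

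**Corollary 1.** In Algorithm 1, let $h_t$ be $g_t(x_t)$ clipped componentwise to $[-1,1]$ and divided by $\sqrt m$. Replace $N$ by $\sqrt m$ in $\beta_1$ and $\ell_N$. Then (12) still holds, and (13) holds with $\sqrt m$ in place of $N$ whenever some $\mathcal C_i$ is nonempty. If also $D\le\sqrt{T/\ln(emT)}$, these bounds become

$$
\mathcal R_i(T)=\mathcal O\big(\sqrt{T\ln(4/\delta)}\big),\qquad \mathcal R_g(T)=\mathcal O\big(\sqrt{mT\ln(emT)}\big),
$$

with constants independent of $N$, $U$ and $D$.

*Proof.* See Appendix F.

**Remark 3.** On a fixed network, Theorem 1 improves the pair $(T^{1/2+a}\ln\frac1\delta,\ T^{3/4+a})$ of [1] to $(\sqrt{T\ln\frac1\delta},\ \sqrt{T\ln T})$. The improvement uses more resources. Each sample is used in three gradient evaluations instead of one, and the last $D$ cost functions are stored. A message carries up to $ND$ records, and $D$ and $T$ must be known. Longer messages alone would not give (12), as Theorem 2-iii) shows. The convergence results of [1] for time-invariant games are not addressed here.

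## IV. LOWER BOUNDS

In this section, a *game* satisfies Assumptions 2–4 with $L,M,S,L_f,L_\sigma\le2$. An *algorithm* is any deterministic rule by which players map their observations to decisions and messages. It may know $T$ and $D$ and send messages of any size. Player $i$ may observe $F_{i,t}$ and $g_{i,t}$ completely after playing, but learns the law of $\xi_i$ only through samples.

An algorithm is *single-query* if player $i$ accesses its cost of round $t$ only through one evaluation of $q_{i,t}$, made in round $t$. Algorithm 1 of [1] is of this type.

Let $\mathcal N_D$ be the network of two players who exchange messages only in rounds $D,2D,\dots$. It satisfies Assumption 1 with $U=D$ and has latency $D$.

**Theorem 2.** Consider any algorithm on $\mathcal N_D$ with $X_1=X_2=[-1,1]$ and $g_{i,t}\equiv-1$.

- i) If $0<\delta<\frac14$ and $T\ge\ln\frac1{4\delta}$, there is a game in which $\mathcal R_1(T)\ge\frac12\sqrt{T\ln\frac1{4\delta}}$ with probability greater than $\delta$.
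- ii) If $\max_i\mathcal R_i(T)\le R$ in every noise-free game, then $R\ge\frac1{400}D\sqrt{\ln(eT/D)}$.
- iii) If the algorithm in ii) is single-query and $D\ge2$, then $R\ge\frac18\sqrt{DT}$.

*Proof.* See Appendix G.

Together with (12), parts i) and ii) show that for $e^{-T}\le\delta\le\frac18$, the smallest regret that can be guaranteed to each player with probability $1-\delta$ is of exact order

$$
\sqrt{T\ln(1/\delta)}+D\sqrt{\ln(eT/D)} .
$$

The constraints in Theorem 2 are never active, so the second term is caused by the aggregate alone.

For completeness, the next result shows how far the violation bound is from optimal.

**Theorem 3.**

- i) Let $N=m=1$ and $1\le R\le T/64$. Suppose an algorithm has regret at most $R$ in all noise-free games on unit balls of dimension at most $2T$. Then one such game has $\mathcal C_1\ne\emptyset$ and $\mathcal R_g(T)\ge\frac1{15}\sqrt{T\ln(T/R)}$.
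- ii) For every algorithm on $\mathcal N_D$, some game satisfying (F) has $\mathcal R_g(T)\ge D$.

*Proof.* See Appendix H.

**Remark 4.** The order $\sqrt{T\ln T}$ in (13) therefore cannot be improved with constants independent of the decision dimensions. Smaller violation in a fixed dimension is not excluded. For fixed $N$, the latency term of (13) is shown to be optimal only up to its logarithm.

## V. CONCLUSION

The minimax high probability regret of online stochastic aggregative games was determined, up to constants, as a function of the horizon, the confidence level and the network latency. It is attained by a primal-dual method that corrects stale gradients and damps motion on the time scale of the latency. The same method has violation of order $\sqrt{T\ln T}$ plus a latency term. It remains open whether internal randomization can remove the factor $\sqrt{\ln(eT/D)}$ from the regret, and whether short messages suffice for additive bounds.

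## APPENDIX

### A. Proof of Lemma 2

Let $a_t:=\|z_t-u\|^2$ and $\Delta:=z_t-z_{t-D}$. Expanding the square gives

$$
a_{t+1}\le a_t-2\langle\zeta_t,z_t-u\rangle-\frac{\langle\Delta,z_t-u\rangle}{2D}+2\|\zeta_t\|^2+\frac{\|\Delta\|^2}{8D^2}-\varepsilon_t .
$$

Now $2\langle\Delta,z_t-u\rangle=a_t-a_{t-D}+\|\Delta\|^2$, while $W_{t+1}-W_t=a_{t+1}-a_t+\frac{a_t-a_{t-D}}{4D}$. The terms $a_t-a_{t-D}$ cancel. Since $\frac1{4D}-\frac1{8D^2}\ge\frac1{8D}$, (4) follows. ∎

### B. Proof of Lemma 3

By (2b), $\beta_t>0$ for $t\ge1$, and for $0\le k\le T$,

$$
\beta_{k+1}+\gamma^2\sum_{t=1}^k\beta_t=\beta_1+\frac1{22}\sum_{t=1}^k\beta_to_t\le\Theta .
$$

This gives the first two bounds in (5). Recalling $\beta_0=0$, one also has $\sum_t[\beta_t-\beta_{t-1}]_+\le\Theta$. The decreases of $\beta_t$ sum to at most $\gamma^2\sum_t\beta_t\le\Theta$, which gives the third bound.

Next, $\|\nu_{t+1}\|^2\le\|\tilde\nu_{t+1}\|^2-2o_t$. This is clear if $o_t=0$, and otherwise $\|\nu_{t+1}\|=1$ and $\|\tilde\nu_{t+1}\|\ge1+o_t$. Apply Lemma 2 with $u=\mathbf 0$, $\zeta_t=-\gamma h_t$ and $\varepsilon_t=2o_t$, and multiply by $\beta_t/2$:

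$$
\langle\mu_t,h_t\rangle\ge\frac{\beta_t}2(W_{t+1}-W_t)-\gamma^2\beta_t+\frac{\beta_t\|\nu_t-\nu_{t-D}\|^2}{16D}+\beta_to_t .
$$

Since $0\le W_t\le\frac54$, summation by parts yields

$$
\sum_t\beta_t(W_{t+1}-W_t)=\beta_TW_{T+1}-\sum_t(\beta_t-\beta_{t-1})W_t\ge-\tfrac54\Theta .
$$

Hence $\sum_t\langle\mu_t,h_t\rangle\ge-\frac58\Theta-\Theta+\frac\Xi{16}+22(\Theta-\beta_1)$, which implies (6).

Finally, $\tilde\nu_{t+1}\le(1+o_t)\nu_{t+1}$. Summing (2a) gives

$$
\gamma\sum_th_t\le\nu_{T+1}+\frac1{4D}\sum_{t=T-D+1}^T\nu_t+\sum_to_t\nu_{t+1}.
$$

The right side is nonnegative and has norm at most $\frac54+\sum_to_t$. Since $\|\tilde\nu_{t+1}\|\le1+\gamma+\frac1{2D}\le2$, one has $o_t\le1$. Therefore

$$
\ln\frac{\beta_{t+1}}{\beta_t}\ge\ln\Big(1+\frac{o_t}{22}\Big)+\ln(1-\gamma^2)\ge\frac{o_t}{23}-2\gamma^2 .
$$

Thus $\sum_to_t\le23\ln(\Theta/\beta_1)+46\gamma^2T$, and (7) follows. ∎

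### C. Proof of Lemma 4

Drop the index $i$, so that $x_t$ denotes player $i$'s decision. For any vectors $b_t$ that vanish for $t\le0$, shifting the summation index gives

$$
\sum_t\langle b_t-b_{t-D},x_t-u\rangle=\sum_{t=T-D+1}^T\langle b_t,x_t-u\rangle-\sum_{t=1}^{T-D}\langle b_t,\Delta_{t+D}\rangle. \tag{14}
$$

Apply Lemma 2 to (3c) with $\zeta_t=(v_t+w_t)/\kappa_t$ and $\varepsilon_t=0$, multiply by $\kappa_t/2$, and sum. Since $\kappa_t$ is nondecreasing and $0\le W_t\le\frac54$,

$$
\sum_t\langle v_t+w_t,x_t-u\rangle\le\frac58\kappa_T+\sum_t\frac{\|v_t+w_t\|^2}{\kappa_t}-\frac1{16D}\sum_t\kappa_t\|\Delta_t\|^2. \tag{15}
$$

Here $\kappa_T\le\lambda_{T+1}+\Theta$. Also $\|w_t\|\le\gamma(2\beta_{t-D}+\beta_{t-2D})\le3\gamma\kappa_t$, so (5) gives $\sum_t\|w_t\|^2/\kappa_t\le9\gamma^2\sum_t\beta_t\le9\Theta$. With $\|v_t\|\le3$ and $\kappa_t\ge\rho\ge\sqrt T$, it follows that

$$
\sum_t\frac{\|v_t+w_t\|^2}{\kappa_t}\le18\rho+18\Theta. \tag{16}
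$$

Put $b_t:=A_t(\mu_t-\mu_{t-D})$, so that $A_t\mu_t=w_t+b_t-b_{t-D}$. Two bounds on $b_t$ are available:

$$
\|b_t\|\le2\gamma\Theta,\qquad \|b_t\|\le\gamma\beta_t\|\nu_t-\nu_{t-D}\|+\gamma|\beta_t-\beta_{t-D}| .
$$

Recall that $\gamma\le\frac1{16D}$. By the first bound, the first sum on the right of (14) is at most $\Theta/8$. For the second sum, (5) gives $\gamma\sum_t|\beta_t-\beta_{t-D}|\le2\gamma D\Theta\le\Theta/8$, and $\beta_t\le\kappa_{t+D}$ gives

$$
\gamma\beta_t\|\nu_t-\nu_{t-D}\|\,\|\Delta_{t+D}\|\le\frac{\beta_t\|\nu_t-\nu_{t-D}\|^2+\kappa_{t+D}\|\Delta_{t+D}\|^2}{32D}.
$$

Using also $\|\Delta_t\|\le1$, one obtains

$$
\sum_t\langle b_t-b_{t-D},x_t-u\rangle\le\frac\Theta4+\frac\Xi{32}+\frac1{32D}\sum_t\kappa_t\|\Delta_t\|^2. \tag{17}
$$

Lastly, (3d) telescopes to

$$
\frac1{64D}\sum_t\lambda_t\|\Delta_t\|^2=\lambda_{T+1}-\rho. \tag{18}
$$

Add (15) and (17), then use (16), (18) and $\kappa_t\ge\lambda_t$. The left side of (8) is at most

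$$
\tfrac58\lambda_{T+1}+18\rho+\big(\tfrac58+18+\tfrac14\big)\Theta+\tfrac\Xi{32}-2(\lambda_{T+1}-\rho),
$$

which implies (8). ∎

### D. Proof of Lemma 5

For $u\in\mathcal C_i$, convexity gives

$$
A_{i,t}^\top(x_{i,t}-u)\ge g_{i,t}(x_{i,t})-g_{i,t}(u)\ge g_t(x_t)=Nh_t. \tag{19}
$$

Since $\mu_t\ge\mathbf 0$, $N\ge1$ and $N\beta_1=\rho$, (6) implies

$$
\sum_t\langle A_{i,t}\mu_t,x_{i,t}-u\rangle\ge20\Theta-22\rho+\frac\Xi{16}.
$$

Subtracting this from (8) proves (9). The left side of (9) is at least $-3T$, so $\Theta\le42\rho+3T\le87T$ whenever some $\mathcal C_i$ is nonempty.

Under the other alternative in (F), convexity gives $\frac1N\sum_iA_{i,t}^\top(x_{i,t}-x_i^\circ)\ge h_t$. Average (8) over $i$ with $u=x_i^\circ$, and use (6):

$$
-3T+20\Theta-22\beta_1+\frac\Xi{16}\le20\rho+19\Theta+\frac\Xi{32}.
$$

Again $\Theta\le42\rho+3T$, which proves (10).

Now take any player $j$, even one with $\mathcal C_j=\emptyset$, and any $u\in X_j$. Since $\|\mu_t\|\le\gamma\Theta$ and $\Xi\le4T\Theta/D$, (8) and (10) yield

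$$
\lambda_{j,T+1}\le20\rho+3T+\Big(\frac T{16D}+19+\frac T{8D}\Big)\Theta\le1783\,\frac{T^2}D .
$$

As $\rho\ge D$, it follows that $\ln(\lambda_{j,T+1}/\rho)\le\ln1783+2\ln(T/D)\le8\ell$. On the other hand, (3d) and $\|\Delta_{j,t}\|\le1$ give $\ln(\lambda_{j,t+1}/\lambda_{j,t})\ge\|\Delta_{j,t}\|^2/(65D)$. Summing over $t$ proves (11). ∎

### E. Proof of Theorem 1

*Part i).* Fix $i$ and define

$$
e_t:=p_{i,t}(x_{i,t},\sigma_t)-p_{i,t}(x_{i,t},\sigma_{t-D}),\qquad \omega_t:=\mathbb E[v_{i,t}\mid\mathscr F_t]-v_{i,t}.
$$

Then $\|e_t\|\le2$, $e_t=\mathbf 0$ for $t\le0$, and $\|\omega_t\|\le6$. All evaluation points in (3a) are $\mathscr F_t$-measurable, so Assumption 4 gives

$$
p_{i,t}(x_{i,t},\sigma_t)=v_{i,t}+\omega_t+e_t-e_{t-D}. \tag{20}
$$

The comparator depends on the trajectory, so the noise must be bounded uniformly in $u$. For every $u\in X_i$,

$$
\sum_t\langle\omega_t,x_{i,t}-u\rangle\le\Big|\sum_t\langle\omega_t,x_{i,t}-x_{i,1}\rangle\Big|+\Big\|\sum_t\omega_t\Big\| .
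$$

Apply Lemma 1 with $c=6$ to both terms. With probability at least $1-\delta$, the right side is at most $2\sqrt{72T\ln(4/\delta)}\le17\sqrt{T\ln(4/\delta)}$. Work on this event.

If $\mathcal C_i=\emptyset$, there is nothing to prove. Otherwise (F) holds. For $t>D$, the Lipschitz assumptions and Jensen's inequality give $\|e_t\|^2\le\frac{\Lambda^2}N\sum_j\|\Delta_{j,t}\|^2$. Hence, by (11),

$$
\sum_t\|e_t\|^2\le4D+520\Lambda^2D\ell .
$$

Apply (14) with $b_t=e_t$, followed by Young's inequality. Using (18), $\lambda_{i,t}\ge\rho\ge D\sqrt\ell$ and $\ell\ge1$,

$$
\begin{aligned}
\sum_t\langle e_t-e_{t-D},x_{i,t}-u\rangle
&\le2D+\frac{16D}\rho\sum_t\|e_t\|^2+\frac\rho{64D}\sum_t\|\Delta_{i,t}\|^2\\
&\le(66+8320\Lambda^2)D\sqrt\ell+\lambda_{i,T+1}-\rho .
\end{aligned}
$$

By convexity, $\mathcal R_i(T)\le\sup_{u\in\mathcal C_i}\sum_t\langle p_{i,t}(x_{i,t},\sigma_t),x_{i,t}-u\rangle$. Insert (20) and use (9) together with the two bounds just obtained. The terms $\lambda_{i,T+1}$ cancel, leaving

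$$
\mathcal R_i(T)\le41\rho+(66+8320\Lambda^2)D\sqrt\ell+17\sqrt{T\ln(4/\delta)} .
$$

Since $\rho=\sqrt T+D\sqrt\ell$ and $\ln(4/\delta)\ge1$, this implies (12).

*Part ii).* By (10), $\Theta/\beta_1\le87NT/D$, so $\ln(\Theta/\beta_1)\le5\ell_N$. Then (7) gives $\mathcal R_g(T)/N\le117\ell_N/\gamma+46\gamma T$. Substituting $1/\gamma\le\sqrt{T/\ell_N}+16D$ and $\gamma\le\sqrt{\ell_N/T}$ yields (13). ∎

### F. Proof of Corollary 1

The new signal satisfies $\|h_t\|\le1$, so Lemmas 3 and 4 are unchanged. If $u\in\mathcal C_i$, the vector $A_{i,t}^\top(x_{i,t}-u)$ dominates $g_t(x_t)$ and has entries in $[-1,1]$. Clipping is monotone, and therefore

$$
g_t(x_t)\le\sqrt m\,h_t\le A_{i,t}^\top(x_{i,t}-u).
$$

The second inequality replaces (19), and the first gives $\mathcal R_g(T)\le\sqrt m\,\|[\sum_th_t]_+\|$. When some $\mathcal C_i$ is nonempty, Appendices D and E thus apply with $\sqrt m$ as the scaling factor of $h_t$ and $\beta_1$. If $D\le\sqrt{T/\ln(emT)}$, the latency terms are bounded by constant multiples of the stated orders. ∎

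### G. Proof of Theorem 2

Take $\psi_1=0$ and $\psi_2(x_2)=2x_2$, so that $\sigma(x)=x_2$.

*Part i).* This is the standard two-point argument. Let $F_{2,t}=0$ and $F_{1,t}=\xi x_1$, where $\xi\in\{\pm1\}$ has mean $\pm\epsilon$ and $\epsilon:=\sqrt{\ln(1/(4\delta))/(4T)}\le\frac12$. The two laws $\mathbb P_\pm$ of the $T$ samples have Kullback–Leibler divergence

$$
\mathrm{KL}=T\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3T\epsilon^2<\ln\frac1{4\delta}.
$$

Let $\mathcal B:=\{\sum_tx_{1,t}\ge0\}$. The regret is at least $\epsilon T$ on $\mathcal B$ under $\mathbb P_+$, and on $\mathcal B^c$ under $\mathbb P_-$. The Bretagnolle–Huber inequality [23, Lemma 2.6] gives $\mathbb P_+(\mathcal B)+\mathbb P_-(\mathcal B^c)\ge\frac12e^{-\mathrm{KL}}>2\delta$, which proves the claim.

*Part ii).* It suffices to treat $R>0$. Let $K:=\lfloor T/D\rfloor$ and $I_k:=\{(k-1)D+1,\dots,kD\}$. Let $s_1,\dots,s_K$ be independent uniform signs, and set $f_{2,t}=s_kx_2$ for $t\in I_k$.

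The costs of player 1 are defined block by block. Suppose those before block $k$ are functions of $s_1,\dots,s_{k-1}$. No message sent in block $k$ arrives before the last decision of that block. Hence

$$
x_{2,t}=c_t+s_kr_t,\qquad t\in I_k,
$$

where $c_t,r_t\in[-1,1]$ depend only on $s_1,\dots,s_{k-1}$. Fix a differentiable 1-Lipschitz function $\phi$ with $|\phi|\le2$ and $\phi(z)=z$ on $[-1,1]$, and set

$$
f_{1,t}(x_1,\sigma):=x_1\phi(\sigma-c_t).
$$

Then $x_{1,t}$ also depends only on $s_1,\dots,s_{k-1}$, while the true gradient of player 1 is $s_kr_t$. Define

$$
H_k:=\sum_{t\in I_k}r_t,\quad P_k:=\sum_{t\in I_k}r_tx_{1,t},\quad Q_k:=\sum_{t\in I_k}c_t,\quad Y_k:=\sum_{l\le k}s_lH_l,\quad Z_k:=\sum_{l\le k}s_l .
$$

For each sign sequence and each $k$, setting all costs after block $k$ to zero produces a fixed noise-free game. The regret guarantees of the two players in that game read

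$$
\sum_{l\le k}s_lP_l+|Y_k|\le R, \tag{21}
$$

$$
\sum_{l\le k}(s_lQ_l+H_l)+D|Z_k|\le R. \tag{22}
$$

The sequences $H_l,P_l,Q_l$ are predictable, and $|H_l|\le D$. Inequality (21) will force $H_l$ to be small, and (22) will force it to be large.

Let $\tau$ be the first $k$ with $|Y_k|\ge8R$, or $K$ if there is none. Optional stopping in (21) gives $\mathbb E|Y_\tau|\le R$, so $\mathbb P(\tau<K)\le\frac18$. Put $a_l:=-\mathbb E[H_l\mathbb 1\{l\le\tau\}]$. Since $|Y_\tau|\le8R+D$,

$$
\sum_{l\le K}a_l^2\le\mathbb E\sum_{l\le\tau}H_l^2=\mathbb EY_\tau^2\le R(8R+D). \tag{23}
$$

Khintchine's inequality $\mathbb E|Z_k|\ge\sqrt{k/2}$ [24] and the Cauchy–Schwarz inequality give

$$
\mathbb E|Z_{\tau\wedge k}|\ge\mathbb E|Z_k|-\sqrt{k\,\mathbb P(\tau<k)}\ge\sqrt{k/8}.
$$

Let $\varrho:=R/D$ and $k_0:=\lceil32\varrho^2\rceil$. Optional stopping in (22) at $\tau\wedge k$ shows that, for $k_0\le k\le K$,

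$$
\sum_{l\le k}a_l\ge D\sqrt{k/8}-R\ge D\sqrt{k/32}.
$$

Hardy's inequality $\sum_k(\frac1k\sum_{l\le k}a_l)^2\le4\sum_la_l^2$ [25, Theorem 326] and (23) now imply

$$
\frac1{32}\ln\frac{K+1}{k_0}\le4\varrho(8\varrho+1).
$$

This also holds trivially when $k_0>K$. Since $\ln k_0\le32\varrho^2$ and $\ln(K+1)\ge\ell/3$, one gets $\ell/3\le1056\varrho^2+128\varrho$. As $\ell\ge1$, this forces $\varrho\ge\sqrt\ell/400$.

*Part iii).* Give both players zero cost in the last round of each block and after block $K$. Call the other rounds *active*. In active rounds of $I_k$, keep $f_{2,t}=s_kx_2$. As before $x_{2,t}=c_t+s_kr_t$. The aggregate value $y_t$ at which player 1 makes its query depends only on $s_1,\dots,s_{k-1}$.

For $\epsilon>0$, choose a differentiable 1-Lipschitz function $\phi_\epsilon:\mathbb R\to[0,2]$ with $\phi_\epsilon(0)=0$ and $\phi_\epsilon(z)\ge\min\{|z|,2\}-\epsilon$. In active rounds, set $f_{1,t}(x_1,\sigma):=\theta x_1\phi_\epsilon(\sigma-y_t)$ with one fixed $\theta\in\{\pm1\}$.

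Every query of player 1 returns zero, so the trajectory does not depend on $\theta$. Averaging player 1's regret over the two values of $\theta$ gives

$$
R\ge\sum_{t\text{ active}}\phi_\epsilon(x_{2,t}-y_t).
$$

With $y_t':=\Pi_{[-1,1]}[y_t]$, each term is at least $|c_t+s_kr_t-y'_t|-\epsilon$. The mean of this quantity over $s_k$ is at least $|r_t|-\epsilon$. Hence

$$
R\ge\mathbb E\sum_{t\text{ active}}|r_t|-\epsilon T .
$$

Inequality (22) holds with sums over active rounds and $D-1$ in place of $D$. Its expectation at $k=K$ gives

$$
\mathbb E\sum_{t\text{ active}}|r_t|\ge(D-1)\sqrt{K/2}-R .
$$

Letting $\epsilon\to0$ yields $2R\ge(D-1)\sqrt{K/2}$. Since $D-1\ge D/2$ and $K\ge T/(2D)$, it follows that $R\ge\sqrt{DT}/8$. ∎

### H. Proof of Theorem 3

*Part i).* The construction uses rewards that increase until an unknown stopping time, a device familiar from adversarial bandits with knapsacks [22].

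Let $J:=\lfloor\log_8(T/R)\rfloor-1$ and $K:=\lfloor T/J\rfloor$. Then $J\ge\max\{1,\frac13\log_8(T/R)\}$ and $K\ge T/(2J)\ge4^{J+1}R$. Let $X_1$ be the unit ball with coordinates $z_1,\dots,z_J,y_1,\dots,y_T$, and let $s_1,\dots,s_T$ be independent uniform signs. For $t\in I_j:=\{(j-1)K+1,\dots,jK\}$, set

$$
f_t(x)=-4^{j-J}z_j,\qquad g_t(x)=z_j/\sqrt K-s_ty_t .
$$

For $t>JK$, set $f_t=0$ and $g_t(x)=-s_ty_t$.

Consider the point with $z_j=1/\sqrt2$, with $y_t=s_t/\sqrt{2K}$ for $t\in I_j$, and with all other coordinates zero. It has norm one and satisfies every constraint. Apply the regret guarantee against this point in the game whose costs are set to zero after $I_j$. Writing $z_{j,t}$ for the coordinate played in round $t$,

$$
R\ge4^{j-J}\Big(\frac K{\sqrt2}-\sum_{t\in I_j}z_{j,t}\Big)-K\sum_{l<j}4^{l-J}.
$$

Thus, for every sign sequence,

$$
\sum_{t\in I_j}z_{j,t}\ge K\Big(\frac1{\sqrt2}-\frac13\Big)-4^{J-1}R\ge\frac K4 .
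$$

The decision in round $t$ is independent of $s_t$. Therefore

$$
\mathbb E\sum_tg_t(x_t)\ge\frac{J\sqrt K}4\ge\sqrt{\frac{JT}{32}}\ge\frac1{15}\sqrt{T\ln\frac TR},
$$

and some sign sequence attains at least this value.

*Part ii).* Take zero costs, $X_1=[-1,1]$, $X_2=\{0\}$ and $b\in\{\pm1\}$. For $t\le D$, set $g_{1,t}=(x_1,-x_1)^\top$ and $g_{2,t}=(-b,b)^\top$, and let all later constraints vanish. The point $(b,0)$ is always feasible, so (F) holds. The first $D$ decisions of player 1 do not depend on $b$. Hence $\mathcal R_g(T)=|\sum_{t\le D}x_{1,t}-bD|\ge D$ for one value of $b$. ∎

## REFERENCES

[1] K. Du and M. Meng, "Distributed generalized Nash equilibria learning for online stochastic aggregative games," arXiv:2501.06023, 2025.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, vol. 64, 2016.

[3] G. Belgioioso, A. Nedić, and S. Grammatico, "Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks," arXiv:1907.00191, 2019.

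[4] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," arXiv:2004.00525, 2020.

[5] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Online game with time-varying coupled inequality constraints," arXiv:2306.15954, 2023.

[6] O. Odeyomi, T. Ogunfunmi, and A. Laba, "Differentially private online distributed aggregative games with time-varying and non-identical communication and feedback delays," arXiv:2512.12344, 2025.

[7] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. NeurIPS*, 2024.

[8] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

[9] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

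[10] Z. Pan, H. Lei, F. Zuo, Z. Bian, and T. Li, "Distributed online convex optimization with nonseparable costs and constraints," arXiv:2602.10452, 2026.

[11] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Proc. COLT*, 2024.

[12] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[13] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *Proc. ICML*, 2013.

[14] Y. Fujimoto, K. Abe, and K. Ariu, "Learning from delayed feedback in games via extra prediction," arXiv:2509.22426, 2025.

[15] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang, "Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents," arXiv:2611.07773, 2026.

[16] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

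[17] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey, "Online learning with optimism and delay," in *Proc. ICML*, 2021.

[18] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," arXiv:2012.11579, 2020.

[19] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

[20] K. Pyragas, "Continuous control of chaos by self-controlling feedback," *Phys. Lett. A*, vol. 170, 1992.

[21] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, "Fast convergence of regularized learning in games," in *Proc. NeurIPS*, 2015.

[22] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," *J. ACM*, vol. 69, 2022.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

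[24] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[25] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.
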